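# The Memory Cost of Noise in Two-Sample Tests for Manifold Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study two-sample testing for $\beta$-Hölder densities on an unknown $d$-dimensional manifold in $\mathbb R^m$, observed with Gaussian noise of variance $\sigma^2$ per coordinate. Cheng and Xie showed that a kernel test of bandwidth $\gamma$ keeps its detection rate when $\sigma\lesssim\gamma/\sqrt m$. We determine how far this condition can be relaxed by any test that has $S$ bits of memory and makes a bounded number of passes over $n$ samples. For $\log n\lesssim S\le\min\{m,n^{1-\kappa}\}$, it can be relaxed by a factor of order $\sqrt{S\log n}$ and no more. More generally, at every noise level above a polynomially small floor, the smallest detectable squared $L^2$-divergence is, up to constant factors,
$$\min\Big\{1,\ \frac{1}{\log n}\operatorname{arsinh}\sqrt{\frac{\sigma^2m\log n}{S}}\Big\}^{2\beta}.$$
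Limited memory therefore acts as if it multiplied the noise variance by $m/S$. The lower bound continues the rejection probability to complex positions on the manifold and controls it there by the sharp Hausdorff–Young inequality. A one-pass Gaussian kernel test attains the bound for densities bounded away from zero.

## 1 Introduction

In the two-sample problem one decides, from independent samples of two distributions, whether the distributions are equal. For high-dimensional observations, a common model places both distributions on a manifold $\mathcal M\subset\mathbb R^m$ of small dimension $d$ and adds noise:
$$x_i=x_i^{(c)}+\sigma\xi_i,\qquad y_i=y_i^{(c)}+\sigma\xi_i',\qquad i=1,\dots,n.\tag{1}$$
Here $x_i^{(c)}\sim p$, $y_i^{(c)}\sim q$ and $\xi_i,\xi_i'\sim\mathcal N(0,I_m)$ are all independent. The null hypothesis is $p=q$, and departures are measured by $\Delta_2=\int_{\mathcal M}(p-q)^2dV$.

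Cheng and Xie [8] analyzed the kernel Maximum Mean Discrepancy (MMD) test [17] in this model. With bandwidth $\gamma\sim n^{-1/(d+4\beta)}$, it detects $\Delta_2\gtrsim\gamma^{2\beta}$ for every $m$, provided that
$$\sigma\lesssim\gamma/\sqrt m.\tag{2}$$
They noted that their rate is also achieved by a statistic computed online. Their open directions include a finer analysis of high-dimensional noise and tests with lower storage cost.

These two directions have been studied separately. Optimal rates without noise or resource limits are known [3, 21], and they can be reached in subquadratic time [9]. With full access to the data, kernel methods can withstand much more noise than (2) allows [13]. Memory bounds for testing discrete distributions appear in [5, 11, 20]. Applied to a binned density, they give sample sizes polynomial in $1/\gamma$ that involve neither $m$ nor $\sigma$. Memory bounds for detecting planted structures and hidden directions appear in [15, 25]. In our problem, the hidden subspace is the same under both hypotheses, and what must be detected is a fine feature of the density within it.

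This paper connects the two directions through the following questions.

**Question 1.** *Can condition (2) be weakened for tests whose memory does not grow with $m$?*

**Question 2.** *At larger noise levels, what is the best detection rate with $S$ bits of memory?*

The answer to Question 1 is that (2) is sharp up to logarithms for tests with polylogarithmic memory. With $S$ bits, the rate of [8] can be attained up to
$$\sigma\sim\sqrt{S\log n}\cdot\gamma/\sqrt m,$$
and beyond this level no test attains it (Corollary 4.5). In particular, tolerating $\sigma=\gamma m^{-1/2+\varepsilon}$ requires at least a constant times $m^{2\varepsilon}/\log n$ bits. The ambient dimension thus returns as a cost in memory.

The answer to Question 2 is the rate displayed in the abstract, with no logarithmic gap (Corollary 4.4). It depends on $n$ only through $\log n$, so compensating for too little memory takes exponentially many samples. Raz [23] proved a tradeoff of this kind for learning parities. Here it arises for smooth densities on an ellipsoid.

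The closest earlier work to our lower bound is that of Hadar, Liu, Polyanskiy and Shayevitz [18], which is related to the Gap-Hamming problem [6]. They show that $B$ bits of interaction determine the correlation of two Gaussian vectors only to accuracy $B^{-1/2}$. This controls the first derivative of a protocol's acceptance probability, and [16] gives related bounds on the first two Fourier levels. To defeat a test with $n$ samples, we need the advantage from each sample to be below $1/n$. We obtain this from a bound in a complex strip (Lemma 3.2), using Beckner's inequality [4]. The discrete counterpart of that inequality was recently used for Fourier level inequalities in [7]. Oscillating alternatives are classical in deconvolution [14].

The matching test combines random projection of manifolds [12], the noisy power method [19], unbiased rounding as in low-precision streaming PCA [10], and norm sketching [2]. The additional work is to learn coordinates on $\mathcal M$ with a constant number of bits per projected dimension, and to bound the kernel statistic at every noise level.

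Section 2 gives the setting. Section 3 presents the lower bound, Section 4 the test and the resulting rates, and Section 5 discusses limitations. Proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Manifold data

Fix $d\ge1$, $0<\beta\le2$, $0<\tau<1$, $L_\rho>0$ and $0<\rho_{\min}<1/\mathrm{Vol}(\mathbb S^d)<\rho_{\max}$. Write $d_{\mathcal M}$ for the geodesic distance. As in [8], the Hölder constant of $f$ is $\sup|f(z)-f(z')|/d_{\mathcal M}(z,z')^\beta$ when $\beta\le1$. When $\beta>1$ it is
$$\|\nabla f\|_\infty+\sup\|\nabla f(z)-\nabla f(z')\|/d_{\mathcal M}(z,z')^{\beta-1},$$
with gradients compared by parallel transport.

**Assumption 2.1.** $\mathcal M\subset\{\|z\|\le2\}\subset\mathbb R^m$ is a compact connected $C^\infty$ submanifold of dimension $d$, without boundary and with reach at least $\tau$. The densities $p,q$ take values in $[\rho_{\min},\rho_{\max}]$ and have Hölder constants at most $L_\rho$.

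A test may depend on these parameters and on $n,m,\sigma$, but not on $(\mathcal M,p,q)$. The bound $\rho_{\min}$ is not assumed in [8]. Dropping it enlarges the class, so our lower bound applies to that setting as well.

### 2.2 The kernel statistic

For a matrix $A\in\mathbb R^{k\times m}$ and $h>0$, let $K(x,y)=\exp(-\|Ax-Ay\|^2/2h^2)$. On $n'$ pairs of observations, the biased MMD statistic is
$$\widehat T=\frac1{n'^2}\sum_{i,j}\big[K(x_i,x_j)+K(y_i,y_j)-2K(x_i,y_j)\big].$$
Its population version is $T=\mathbb E[K(x_1,x_2)+K(y_1,y_2)-2K(x_1,y_1)]$. The numbers $\widehat T^{1/2}$ and $T^{1/2}$ are the Hilbert-space distances between the empirical and the population mean embeddings, respectively [17]. Since $K(x,x)=1$,
$$\mathbb E\big(\widehat T^{1/2}-T^{1/2}\big)^2\le2/n'.\tag{3}$$

### 2.3 Memory, test level and power

An *$(S,P)$-test* reads $x_1,y_1,\dots,x_n,y_n$ one vector at a time, and does so $P$ times over. Between readings it keeps a state in $\{0,1\}^S$. The new state is an arbitrary measurable function of the old state, the current vector, the time, and a random seed independent of the data. The decision is a function of the final state and the seed. Only the state counts as memory.

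The lower bound covers a wider class. We say that a test has *$B$-bit access* if the following holds for each seed and each $i$. The sample space splits into at most $2^B$ measurable rectangles
$$\{\text{the other observations lie in }R\}\times\{y_i\in R'\},$$
and the decision is constant on each of them.

An $(S,P)$-test has $(2PS+1)$-bit access. To see this, list the states just before and just after each reading of $y_i$, together with the decision. The data sets that produce a given list form a rectangle. Likewise, a test that compresses each observation to $b$ bits and then uses unlimited memory has $(b+1)$-bit access.

Fix $\alpha\in(0,1/4]$. A test *detects* $\Delta$ if, uniformly under Assumption 2.1, it rejects with probability at most $\alpha$ when $p=q$, and with probability at least $1-\alpha$ when $\Delta_2\ge\Delta$. Let $\Delta^*(S,P)$ be the infimum of the values $\Delta$ detected by some $(S,P)$-test.

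### 2.4 Notations

Positive constants $c,C$ may change from line to line. They depend only on $\alpha$, on the parameters fixed in Section 2.1, and on $\kappa$ where it appears. In a hypothesis, $C$ is sufficiently large and $c$ sufficiently small. We write $\sim$ for equality up to such constants. Logarithms are natural, and matrix norms without a subscript are operator norms. We set
$$s^2=\frac{\sigma^2m}{S},\qquad \gamma_*(B)=\min\Big\{1,\ \frac1{\log n}\operatorname{arsinh}\sqrt{\frac{\sigma^2m\log n}{B}}\Big\}.$$

## 3 Limits of tests with bounded memory

### 3.1 A randomly embedded sphere

**Example 1.** Let $U\in\mathbb R^{m\times(d+1)}$ have independent $\mathcal N(0,1/m)$ entries, and let $\mathcal M_U=U\mathbb S^d$. Write the points of $\mathbb S^d$ as $z=(r\cos t,r\sin t,\bar z)$ with $0\le r\le1$. Fix a smooth function $\chi:[0,1]\to[0,1]$ that equals $0$ on $[0,1/4]$ and $1$ on $[1/2,1]$. For an integer $\ell\ge1$, put
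$$g_\ell(z)=c_0\,\ell^{-\beta}\chi(r)\cos(\ell t).$$
Let $p_U$ be the density of $Uz$ when $z$ is uniform. Let $q_U$ be the density of $Uz$ when $z$ has density $1+g_\ell$ relative to the uniform law.

**Lemma 3.1.** *There are constants $c_0,c_1\in(0,1)$ such that the following holds for $m\ge C$, with probability at least $5/6$ over $U$. For every $\ell\geq 1$, both $(\mathcal M_U,p_U,p_U)$ and $(\mathcal M_U,p_U,q_U)$ satisfy Assumption 2.1, and $\Delta_2(p_U,q_U)\ge(c_1/\ell)^{2\beta}$.*

### 3.2 The rejection probability at complex angles

To notice $g_\ell$, a test must respond to changes of size $1/\ell$ in the angle of an observation. The next lemma limits this response.

**Lemma 3.2.** *Let $u,v,\xi$ be independent $\mathcal N(0,I_m)$ vectors and let $\nu>0$. Suppose $\phi:\mathbb R^{2m}\times\mathbb R^m\to\{0,1\}$ is constant on each cell of a partition into at most $2^B$ measurable rectangles. Then*
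$$F(t)=\mathbb E\,\phi\big((u,v),\ u\cos t+v\sin t+\nu\xi\big)$$
*extends holomorphically to the strip $\{t+\mathrm i\eta:|\sinh\eta|<\nu\}$. For $\eta>0$ with $2\sinh^2\eta\le\nu^2$,*
$$|F(t+\mathrm i\eta)|\le2^{B\sinh^2\eta/\nu^2}.\tag{4}$$
*Consequently, for every such $\eta$ and every integer $\ell\ge1$,*
$$\Big|\frac1{2\pi}\int_0^{2\pi}F(t)\cos(\ell t)\,dt\Big|\le e^{-\ell\eta}\,2^{B\sinh^2\eta/\nu^2}.\tag{5}$$

For comparison, suppose $(\cos t,\sin t)$ is observed in the plane with noise $\mathcal N(0,\sigma_0^2I_2)$, with no restriction on the test. The corresponding bound is $\exp(\sinh^2\eta/2\sigma_0^2)$. So (4) is the bound for a known circle with noise variance $\nu^2/(2B\log2)$. We will apply it with $\nu\ge\sigma\sqrt m$.

### 3.3 Test level and power

**Theorem 3.3 (Lower bound).** *Let $m\ge C$, $n\ge4$, $\sigma>0$ and $B\ge2\log n$. If a test with $B$-bit access detects $\gamma^{2\beta}$, then $\gamma\ge c\,\gamma_*(B)$.*

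*Remark 3.1 (Knowledge of the manifold).* The proof is unchanged if $U$ is included among the "other observations" in the definition of $B$-bit access. The bound therefore applies to a server that knows the manifold exactly and exchanges $B$ bits with the holder of each observation.

## 4 A kernel test that attains the bound

### 4.1 Learning coordinates in one pass

A random projection to $D$ dimensions, scaled to preserve distances on $\mathcal M$, has noise variance of order $\sigma^2m/D$ per coordinate. Projecting further onto a bounded number of principal directions keeps this noise level. We show that suitable directions can be found with $O(D)$ bits, which allows $D\sim S$.

**Proposition 4.1.** *Suppose Assumption 2.1 holds and*
$$n\ge C,\qquad C\log n\le S\le m,\qquad S(1+s)^4\le n/\log^4n.\tag{6}$$
*There are a constant $k$ and a one-pass procedure on $x_1,\dots,x_{\lfloor n/2\rfloor}$, using at most $S/2$ bits, whose final state and seed determine a matrix $A\in\mathbb R^{k\times m}$. With probability at least $1-\alpha/2$, for all $z,z'\in\mathcal M$,*
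$$c\|z-z'\|\le\|Az-Az'\|\le2\|z-z'\|,\qquad\|Az\|\le3,\qquad\sigma\|A\|\le Cs.\tag{7}$$

### 4.2 The population statistic under noise

**Lemma 4.2.** *Suppose Assumption 2.1 and (7) hold, $0<\gamma\le c$, and $\Delta_2\ge\gamma^{2\beta}$. Take the bandwidth $h=c_2\gamma$, where $c_2$ is a sufficiently small constant. Then*
$$T\ge c\,\gamma^{d+2\beta}\,(1+s^2/\gamma)^{-C/\gamma}.$$

For $s^2\le\gamma$, the last factor is $\exp(-O(s^2/\gamma^2))$, the attenuation of frequency $1/\gamma$ by Gaussian noise. For larger $s$ the loss is milder, because $\mathcal M$ is bounded.

### 4.3 Test level, power and rate-for-detection

The test runs Proposition 4.1 on the first half of the stream. Its seed also contains an independent centered Gaussian field $\psi$ on $\mathbb R^k$ with covariance $\exp(-\|w-w'\|^2/2h^2)$. On the remaining $n'=\lceil n/2\rceil$ pairs, the test accumulates the single number
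$$W=\sum_i\big[\psi(Ax_i)-\psi(Ay_i)\big],$$
rounding each value of $\psi$ to the nearest multiple of $1/n$. It rejects if $|W|>C_2\sqrt n$, for a large constant $C_2$. Given $A$ and the data, the unrounded $W/n'$ has law $\mathcal N(0,\widehat T)$. One counter thus gives the order of magnitude of the full kernel statistic.

**Theorem 4.3 (Upper bound).** *Suppose (6) holds, $0<\gamma\le c$, and*
$$n\ge C\gamma^{-(d+2\beta)}(1+s^2/\gamma)^{C/\gamma}.\tag{8}$$
*Then the test above is an $(S,1)$-test that detects $\gamma^{2\beta}$.*

Together, the two theorems answer the questions of the introduction.

**Corollary 4.4 (Rate-for-detection).** *Fix $\kappa\in(0,1)$. Let $n\ge C$ and $C\log n\le S\le\min\{m,n^{1-\kappa}\}$, and suppose $\gamma_*(S)^{d+2\beta}\ge n^{-1+\kappa}$. Then for every $P\ge1$,*
$$c\,P^{-\beta}\,\gamma_*(S)^{2\beta}\ \le\ \Delta^*(S,P)\ \le\ C\,\gamma_*(S)^{2\beta}.$$

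**Corollary 4.5 (Noise threshold).** *Fix $\kappa\in(0,1)$. Let $n\ge C$, $C\log n\le S\le\min\{m,n^{1-\kappa}\}$ and $\gamma=n^{-1/(d+4\beta)}$.*

*(i) If $\sigma\le c\sqrt{S\log n}\cdot\gamma/\sqrt m$, some $(S,1)$-test detects $n^{-2\beta/(d+4\beta)}$.*

*(ii) If $\sigma\ge C\sqrt{PS\log n}\cdot\gamma/\sqrt m$, no $(S,P)$-test does.*

*Remark 4.1 (Two regimes).* Take $P$ bounded in Corollary 4.4. When $\sigma^2m\log n\le S$,
$$\Delta^*\sim\Big(\frac{\sigma^2m}{S\log n}\Big)^\beta.$$
In this formula, doubling the memory has the same effect as squaring the sample size. If the noise vector has constant length, which is the scaling of the noisy-image experiment in [8], the rate is $(S\log n)^{-\beta}$. If instead $\sigma=1$, then
$$\Delta^*\sim\min\Big\{1,\frac{\log(m\log n/S)}{\log n}\Big\}^{2\beta}.$$

## 5 Discussion

Condition (2) entered [8] as a sufficient condition for one kernel statistic. Our results show that it is necessary, up to logarithms, for every test with polylogarithmic memory and polylogarithmically many passes. They also quantify what additional memory gains.

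The upper bound concerns the information carried between observations. It does not charge for the seed or for computation on the current vector, and a time-efficient version with a short seed remains to be developed. It also uses the value of $\sigma$ and the bound $\rho_{\min}$. Without the latter, principal components can miss a region of small mass on which $p$ and $q$ differ.

We have not determined the dependence on a growing number of passes, where the bounds differ by the factor $P^\beta$. The floor on $\gamma_*(S)$ excludes noise so small that the noiseless problem may govern the rate. Memory larger than $\min\{m,n^{1-\kappa}\}$ is also outside the range of Corollary 4.4.

## Appendix A: Proofs

### A.1 Proofs in Section 3

**Proof of Lemma 3.1.** For any fixed $\delta>0$, the law of large numbers gives $\|U^TU-I\|\le\delta$ with probability at least $5/6$ once $m$ is large. On this event, $\mathcal M_U$ is an ellipsoid with semi-axes in $[\sqrt{1-\delta},\sqrt{1+\delta}]$. Its reach is at least $(1-\delta)/\sqrt{1+\delta}$.

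Pulled back to $\mathbb S^d$, the metric and the density $p_U$ depend smoothly on $U^TU$ alone. As $\delta\to0$, they converge in $C^2$ to the round metric and to the constant $1/\mathrm{Vol}(\mathbb S^d)$. For a small constant $\delta$, the triple $(\mathcal M_U,p_U,p_U)$ therefore satisfies Assumption 2.1 with a fixed margin in every inequality.

The derivatives of $q_U-p_U=p_U\cdot(g_\ell\circ U^{-1})$ of order $j=0,1,2$ are bounded by $Cc_0\ell^{j-\beta}$. Hence its supremum and its Hölder constant are at most $Cc_0$, and $q_U$ is admissible for small $c_0$. Finally, with $z$ uniform, $\Delta_2\ge\rho_{\min}\mathbb E g_\ell(z)^2\ge c\,\ell^{-2\beta}$. ∎

**Proof of Lemma 3.2.** We use Beckner's theorem [4]. Let $1<a\le2$, $1/a+1/a'=1$ and $\hat f(w)=\int_{\mathbb R^m}f(v)e^{-2\pi\mathrm i\langle v,w\rangle}dv$. Then
$$\|\hat f\|_{a'}\le\big(a^{1/a}/a'^{\,1/a'}\big)^{m/2}\|f\|_a.$$
By rescaling and Hölder's inequality, for $\lambda>0$ and $f_1,f_2\in L^1\cap L^a$,
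$$\Big|\iint f_1(v)f_2(w)e^{\mathrm i\lambda\langle v,w\rangle}dv\,dw\Big|\le\Big[\Big(\frac{2\pi}\lambda\Big)^{1/a'}\frac{a^{1/(2a)}}{a'^{\,1/(2a')}}\Big]^m\|f_1\|_a\|f_2\|_a.\tag{9}$$

*Continuation.* For $w\in\mathbb C^m$, let $\varphi_\nu(w)=(2\pi\nu^2)^{-m/2}\exp(-\sum_jw_j^2/2\nu^2)$. For complex $\zeta$, define
$$F(\zeta)=\iiint\phi((u,v),y)\,\varphi_1(u)\varphi_1(v)\,\varphi_\nu(y-u\cos\zeta-v\sin\zeta)\,du\,dv\,dy.$$
This agrees with the original $F$ on the real line.

Let $\zeta=t+\mathrm i\eta$ and $\lambda=\sinh\eta/\nu$. Rotating the pair $(u,v)$ by the angle $t$ preserves its Gaussian weight and maps rectangles to rectangles. It turns $u\cos\zeta+v\sin\zeta$ into $u\cosh\eta+\mathrm iv\sinh\eta$. Substituting $y=u\cosh\eta+\nu w$ then gives
$$F(\zeta)=\int\varphi_1(u)\iint\phi_u(v,w)\,k_\lambda(v,w)\,dv\,dw\,du,$$
where
$$k_\lambda(v,w)=(2\pi)^{-m}\exp\Big(-\frac{1-\lambda^2}2\|v\|^2-\frac12\|w\|^2+\mathrm i\lambda\langle v,w\rangle\Big).$$
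For each $u$, the $\{0,1\}$-valued function $\phi_u$ is constant on the cells $R_j\times R_j'$ of a partition of $\mathbb R^m\times\mathbb R^m$ into at most $2^B$ rectangles.

The integrand defining $F$ is entire in $\zeta$. For $|\lambda|<1$, its $L^1$ norm is at most $\iint|k_\lambda|=(1-\lambda^2)^{-m/2}$, which is locally bounded. Cauchy's formula and Fubini's theorem show that $F$ is holomorphic in the strip.

*One rectangle.* Suppose $0<\lambda^2\le1/2$, and take $a=1/(1-\lambda^2)$, so that $a'=1/\lambda^2$. Let $\mu_1=\mathcal N(0,I_m)$ and $\mu_2=\mathcal N(0,I_m/a)$. The functions $f_1=\mathbf 1_{R_j}e^{-\|v\|^2/(2a)}$ and $f_2=\mathbf 1_{R_j'}e^{-\|w\|^2/2}$ satisfy
$$\|f_1\|_a=(2\pi)^{m/(2a)}\mu_1(R_j)^{1/a},\qquad\|f_2\|_a=(2\pi/a)^{m/(2a)}\mu_2(R_j')^{1/a}.$$
When we apply (9), the total constant per dimension is
$$\frac1{2\pi}\cdot\Big(\frac{2\pi}\lambda\Big)^{1/a'}\frac{a^{1/(2a)}}{a'^{\,1/(2a')}}\cdot\frac{(2\pi)^{1/a}}{a^{1/(2a)}}=(\lambda^2a')^{-1/(2a')}=1.$$
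This is why the sharp constant is needed: a larger one would leave a factor exponential in $m$. We obtain
$$\Big|\iint_{R_j\times R_j'}k_\lambda\Big|\le\big(\mu_1(R_j)\mu_2(R_j')\big)^{1-\lambda^2}.$$

*Summation.* The numbers $\mu_1(R_j)\mu_2(R_j')$ sum to $1$, and there are at most $2^B$ of them. By concavity, their $(1-\lambda^2)$-th powers sum to at most $2^{B\lambda^2}$. Integrating over $u$ proves (4).

Since $F$ is $2\pi$-periodic, the contour in $\int_0^{2\pi}F(t)e^{\mathrm i\ell t}dt$ can be moved to $\operatorname{Im}\zeta=\eta$. Applying (4) and taking the real part gives (5). ∎

**Proof of Theorem 3.3.** Since $\gamma_*\le1$, we may assume $\gamma\le c_1$. Use Example 1 with $\ell=\lfloor c_1/\gamma\rfloor\ge c_1/(2\gamma)$.

For $0\le i\le n$, let $\pi_i$ be the rejection probability, averaged over $U$, in the following experiment. The latent points $z$ of $y_1,\dots,y_i$ have density $1+g_\ell$, and those of all other observations are uniform. By Lemma 3.1 and $\alpha\le1/4$,
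$$\pi_n-\pi_0\ge\tfrac56\cdot\tfrac12-\tfrac16=\tfrac14.$$

To compare $\pi_i$ with $\pi_{i-1}$, condition on:

- the seed and the last $d-1$ columns of $U$;
- the latent points and noise vectors of all observations other than $y_i$;
- the coordinates $(r,\bar z)$ of the latent point of $y_i$, where $r>0$ almost surely.

These variables have the same joint law in both experiments, because $\cos(\ell t)$ has mean zero. Given them, the angle $t$ of $y_i$ is uniform in one experiment. In the other, it has relative density $1+c_0\ell^{-\beta}\chi(r)\cos(\ell t)$.

Write the first two columns of $U$ as $u/\sqrt m$ and $v/\sqrt m$. The vectors $u,v,\xi_i'$ remain independent standard Gaussians, independent of $t$. The other observations are now functions of $(u,v)$, while
$$y_i=\frac r{\sqrt m}\big(u\cos t+v\sin t+\nu\xi_i'\big)+\text{a fixed vector},\qquad\nu=\frac{\sigma\sqrt m}r\ge\sigma\sqrt m.$$
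By $B$-bit access, the decision has the form required in Lemma 3.2.

Choose $\eta=\operatorname{arsinh}\sqrt{\sigma^2m\log n/B}$. Then $\sinh^2\eta/\nu^2\le\log n/B\le1/2$, and (5) gives
$$|\pi_i-\pi_{i-1}|\le2^{\log n}e^{-\ell\eta}\le ne^{-\ell\eta}.$$
Summing over $i$ gives $1/4\le n^2e^{-\ell\eta}$, so $\ell\eta\le3\log n$. Therefore $\gamma\ge c_1/(2\ell)\ge c_1\eta/(6\log n)$. ∎

### A.2 Proofs in Section 4

We use the following standard consequences of the reach bound [1, 22].

- Unit-speed geodesics have acceleration at most $1/\tau$ in $\mathbb R^m$.
- $d_{\mathcal M}(z,z')\le2\|z-z'\|$ whenever $\|z-z'\|\le\tau/2$.
- For some $r_0=r_0(d,\tau)>0$, the exponential map at each point is a diffeomorphism on the ball of radius $r_0$, with Jacobian in $[1/2,2]$.

Also $\mathrm{Vol}(\mathcal M)\le1/\rho_{\min}$. Hence geodesic balls of radius $r$ have volume at most $Cr^d$, and at least $cr^d$ when $r\le r_0$. It follows that $\mathcal M$ has $\varepsilon$-nets of size $C\varepsilon^{-d}$ for $\varepsilon\le1$. Being connected, it has geodesic diameter at most $C$. Thus $d_{\mathcal M}(z,z')\le C\|z-z'\|$ for all $z,z'$.

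**Proof of Proposition 4.1.** Call an event *negligible* if our choices of constants make its probability at most $\alpha/20$. We will discard fewer than ten such events. Let $D=\lfloor c_3S\rfloor$, with $c_3\le1$ fixed in Step 5. By (6), $D$ exceeds any required constant.

*Step 1: the random projection.* Let $\mathcal U$ be the set of chord directions $(z-z')/\|z-z'\|$ of $\mathcal M$. We claim that, for small $\varepsilon$,
$$\text{every }e\in\mathcal U\text{ is within }2\varepsilon/\tau\text{ of the direction of a chord of length at least }c\varepsilon.\tag{10}$$
If $d_{\mathcal M}(z,z')>\varepsilon$, use the chord itself. Otherwise, extend the minimizing geodesic from $z'$ through $z$ to length $\varepsilon$. By the acceleration bound, both the old and the new chord direction are within $\varepsilon/\tau$ of the initial velocity. The new chord has length at least $\varepsilon/2$. This proves (10).

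Moving the endpoints of these chords to an $\varepsilon^2$-net shows that $\mathcal U$ has a $C\varepsilon$-net of size $C\varepsilon^{-4d}$. Put $\mathcal T=\mathcal M\cup\mathcal U\cup(\mathcal U-\mathcal U)$. Dudley's inequality gives $\mathbb E\sup_{x\in\mathcal T}|\langle\xi,x\rangle|\le C$ for $\xi\sim\mathcal N(0,I_m)$.

Let the seed contain $G\in\mathbb R^{D\times m}$ with independent $\mathcal N(0,1/D)$ entries. The matrix deviation inequality [24, Theorem 9.1.1] states that
$$\mathbb E\sup_{x\in\mathcal T}\big|\|Gx\|-\|x\|\big|\le CD^{-1/2}\,\mathbb E\sup_{x\in\mathcal T}|\langle\xi,x\rangle|.$$
Together with the usual bound on the norm of a Gaussian matrix, this shows that outside a negligible event
$$\big|\|Gx\|-\|x\|\big|\le0.1\ \text{ on }\mathcal T,\qquad\|G\|\le3\sqrt{m/D}.\tag{11}$$
Fix such a $G$. In particular, $\sigma\|G\|\le Cs$.

*Step 2: a principal subspace sees every chord.* Let $\Sigma=\mathbb E[Gx^{(c)}(Gx^{(c)})^T]$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. By (11), $\operatorname{tr}\Sigma\le5$.

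For $e\in\mathcal U$, put $w=Ge/\|Ge\|$. By (10), some chord of length at least $c$ has a direction $e'$ with $\|e-e'\|\le0.1$. Then (11) gives $\langle w,Ge'\rangle\ge0.9-0.2$. So the $1.1$-Lipschitz function $z\mapsto\langle w,Gz\rangle$ varies by at least $c$ on $\mathcal M$. Its absolute value is therefore at least $c$ on some geodesic ball of radius $c$. Since $p\ge\rho_{\min}$, there is a constant $b>0$ with $w^T\Sigma w\ge4b$ for all such $w$.

Set $k=\lceil5/b\rceil$ and $\delta=b/k$. Then $\lambda_1\ge4b$ and $\lambda_k\le b$. From the last eigenvalue above $2b$ down to $\lambda_k$, the spectrum drops by at least $b$. Hence some $r<k$ satisfies
$$\lambda_{r+1}\le2b,\qquad\lambda_r-\lambda_{r+1}\ge\delta.$$
Let $\Pi$ project onto the top $r$ eigenvectors, and let $\Pi^\perp=I-\Pi$. From $4b\le5\|\Pi w\|^2+2b$ we get
$$\|\Pi w\|\ge b_1:=\sqrt{2b/5}.\tag{12}$$

*Step 3: the procedure.* Let $Q_0\in\mathbb R^{D\times k}$ be an orthonormal basis for the range of a standard Gaussian $D\times k$ matrix in the seed. Set
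$$J=\lceil C\log n\rceil,\qquad H=\lceil\log n\rceil,\qquad N=\lfloor n/(2JH)\rfloor.$$
Split the $D$ rows into at most $H$ blocks of at most $\lceil D/H\rceil$ rows each. *Unbiased rounding* means moving a number to one of its two neighboring grid points so as to preserve its mean, using fresh randomness from the seed. Let $\varepsilon_0$ be a small constant.

In round $j=0,\dots,J-1$, we build a matrix $Y_{j+1}$ one block at a time:

1. For each of $N$ fresh observations $x$, compute the block's rows of $(Gxx^TG^T-\sigma^2GG^T)Q_j$. Round them without bias to integers, and add them to counters.
2. Divide the counters by $N$ and round without bias to the grid $(\varepsilon_0/\sqrt{Dk})\mathbb Z$. Store the result and clear the counters.

Let $Q_{j+1}$ be an orthonormal $k$-frame whose span contains the range of $Y_{j+1}$, chosen by a fixed measurable rule. It is a function of $Y_{j+1}$, so it needs no storage. The output is $A=Q_J^TG$.

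Write $Y_{j+1}=\Sigma Q_j+E_j$ with $E_j=E_j'+E_j''$, where $E_j''$ is the error of the rounding in item 2. Then $\|E_j''\|_F\le\varepsilon_0$. Given the earlier rounds, the blocks of $E_j'$ are independent and centered. Moreover, $\mathbb E\langle a,Gx\rangle^4\le C(1+s)^4\|a\|^4$ for every $a\in\mathbb R^D$. Apply Cauchy–Schwarz within each block and sum over the blocks. For every fixed unit vector $a$, this gives
$$\mathbb E\|a^TE_j'\|^2\le v_n:=C(1+s)^4/N,\qquad\mathbb E\|a^TE_j\|^2\le v_n+\varepsilon_0^2/D.\tag{13}$$
The integer rounding contributes at most $k/N$, which is included in $v_n$. By (6), $JDv_n\le C/\log n$.

*Step 4: convergence.* Consider the first $r$ columns of the initial Gaussian matrix. Outside a negligible event, they have norm at most $C\sqrt D$, and their image under $\Pi$ has least singular value at least $c$. So for $j=0$ and $t_0=C\sqrt D$,
$$\operatorname{range}(Q_j)\text{ contains an }r\text{-dimensional space }V_j\text{ on which }\|\Pi^\perp v\|\le t_j\|\Pi v\|.\tag{14}$$
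We prove (14) for all $j\le J$, with $t_j=\max\{t_0(1-\delta/10)^j,\ b_1/2\}$. The constant in $J$ is chosen so that $t_J=b_1/2$.

By (13) and Markov's inequality, $\|E_j\|_F\le2\varepsilon_0$ for all $j$, except with probability $JDv_n/\varepsilon_0^2$. Similarly, $\|\Pi E_j\|\le\delta/(8t_j)$ for all $j$ with $t_j>1$, except with probability at most
$$\frac{64k}{\delta^2}\Big(v_n+\frac{\varepsilon_0^2}D\Big)\sum_{j:\,t_j>1}t_j^2\le C(Dv_n+\varepsilon_0^2).$$
The sum is geometric, and the last constant does not depend on $\varepsilon_0$ or $c_3$. Choose $\varepsilon_0\le\min\{1/2,\ \delta b_1/32\}$ small, and then $n$ large. Both exceptional events are then negligible. Outside them, for all $j$,
$$(1+t_j)\|E_j\|\le\delta t_j/4,\qquad(1+t_j)\|\Pi E_j\|\le\delta/4.$$

Assume (14) at step $j$. For $v=Q_ja\in V_j$, let $v'=Y_{j+1}a=\Sigma v+E_ja$. Since $\|a\|=\|v\|\le(1+t_j)\|\Pi v\|$,
$$\|\Pi v'\|\ge(\lambda_r-\delta/4)\|\Pi v\|,\qquad\|\Pi^\perp v'\|\le(\lambda_{r+1}+\delta/4)\,t_j\|\Pi v\|.$$
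Thus $v\mapsto v'$ is injective. Because $\lambda_r\le5$ and $\lambda_r-\lambda_{r+1}\ge\delta$, we have $\|\Pi^\perp v'\|\le(1-\delta/10)t_j\|\Pi v'\|$. This proves (14) at step $j+1$.

For $w$ as in Step 2, choose $v\in V_J$ with $\Pi v=\Pi w/\|\Pi w\|$. By (12) and (14), $\langle v,w\rangle\ge b_1/2$ and $\|v\|\le2$. Hence $\|Q_J^Tw\|\ge b_1/4$. Together with (11), this gives (7).

*Step 5: memory.* The state consists of $Y_j$, the finished rows of $Y_{j+1}$, and the counters.

On the event above, each stored matrix has Frobenius norm at most $\operatorname{tr}\Sigma+2\varepsilon_0\le6$. After scaling, it is an integer vector in dimension $Dk$ of norm at most $6\sqrt{Dk}/\varepsilon_0$. A volume comparison shows that there are at most $(C/\varepsilon_0)^{Dk}$ such vectors. So these matrices take $O(D)$ bits.

Each increment of a counter is at most $\|Gx\|^2+Cs^2+1$ in absolute value. The sum of these bounds over the stream has mean at most $CnD(1+s^2)\le Cn^2$. Outside a negligible event, no counter exceeds $n^3$ in absolute value. The counters then take $O(k\lceil D/H\rceil\log n)=O(D+\log n)$ bits.

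If either size limit is exceeded, the procedure stops and outputs $A=0$. It therefore always uses at most $C(D+\log n)$ bits, with $C$ independent of $c_3$. For small $c_3$, this is at most $S/2$ by (6). ∎

**Proof of Lemma 4.2.** Let $f=p-q$, and let $K_h$ be the kernel of Section 2.2 with bandwidth $h$.

*Step 1: the noiseless statistic.* By symmetry of $K_h$,
$$T_0(h):=\iint K_h(z,z')f(z)f(z')=\iint K_h(z,z')f(z)^2-\frac12\iint K_h(z,z')\big(f(z)-f(z')\big)^2,\tag{15}$$
where the integrals are against $dV(z)\,dV(z')$. By (7) and the volume bounds, for $h\le r_0$ and $0\le j\le4$,
$$\int K_h(z,z')\,dV(z')\ge ch^d,\qquad\int K_h(z,z')\,d_{\mathcal M}(z,z')^j\,dV(z')\le Ch^{d+j}.$$
In particular, $T_0(h)\le Ch^d\Delta_2$.

If $\beta\le1$, the last term of (15) is at most $Ch^{d+2\beta}$ in absolute value. If $\beta>1$, we use the Taylor bound
$$|f(\exp_zv)-f(z)-\langle\nabla f(z),v\rangle|\le2L_\rho\|v\|^\beta$$
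along minimizing geodesics. It bounds that term by $Ch^{d+2}\|\nabla f\|_2^2+Ch^{d+2\beta}$.

To control the gradient, note that the mean square of $f(z)+\langle\nabla f(z),v\rangle$ over $\|v\|\le\gamma$ is at least $\gamma^2\|\nabla f(z)\|^2/(d+2)$. Hence
$$\gamma^2\|\nabla f(z)\|^2\le C\gamma^{-d}\int_{d_{\mathcal M}(z,z')\le\gamma}f(z')^2\,dV(z')+C\gamma^{2\beta}.$$
Integrating over $z$ and using $\Delta_2\ge\gamma^{2\beta}$ gives $\gamma^2\|\nabla f\|_2^2\le C\Delta_2$.

In both cases, for $h\le\gamma$, the last term of (15) is at most $C(h/\gamma)^{2\min(\beta,1)}h^d\Delta_2$. Taking $h=c_2\gamma$ with $c_2$ small gives $T_0(h)\ge ch^d\Delta_2$.

*Step 2: small noise.* For $\omega\in\mathbb R^k$, let $\Phi(\omega)=\int e^{\mathrm i\langle\omega,Az\rangle}f(z)\,dV(z)$, and let $\mu_h=\mathcal N(0,h^{-2}I_k)$. Then
$$T_0(h)=\int|\Phi|^2d\mu_h,\qquad T=\int|\Phi|^2e^{-\sigma^2\|A^T\omega\|^2}d\mu_h\ge\int|\Phi|^2e^{-Cs^2\|\omega\|^2}d\mu_h.$$
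We have $d\mu_h/d\mu_{h/\sqrt2}=2^{k/2}e^{-h^2\|\omega\|^2/4}$. So the region $\|\omega\|>R/h$ contributes at most $2^{k/2}e^{-R^2/4}T_0(h/\sqrt2)$ to $T_0(h)$. By the two bounds of Step 1, for a large constant $R$ and $\Omega=R/h\sim1/\gamma$,
$$\int_{\|\omega\|\le\Omega}|\Phi|^2d\mu_h\ge c\gamma^{d+2\beta}.\tag{16}$$
Therefore $T\ge c\gamma^{d+2\beta}e^{-Cs^2/\gamma^2}$. This proves the lemma when $s^2\le\gamma$, since $x\le2\log(1+x)$ on $[0,1]$.

*Step 3: large noise.* Suppose $s^2>\gamma$. By (16), there are a unit vector $e$ and $\zeta_0\in[0,\Omega]$ such that $|\Phi(\zeta_0e)|\ge\delta_0:=c\gamma^{d/2+\beta}$.

Let $M=\lceil36\Omega\rceil$, and let $\mathcal P$ be the Taylor polynomial of $\zeta\mapsto\Phi(\zeta e)$ at $0$ of degree $M-1$. Since $\|f\|_1\le2$ and $\|Az\|\le3$, for real $\zeta$,
$$|\Phi(\zeta e)-\mathcal P(\zeta)|\le2(3|\zeta|)^M/M!\le2(9|\zeta|/M)^M.$$
Set $\varrho=\Omega\sqrt\gamma/s\le\Omega$. The extremal property of Chebyshev polynomials gives
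$$|\mathcal P(\zeta_0)|\le(2\Omega/\varrho)^M\max_{[-\varrho,\varrho]}|\mathcal P|.$$
Using the Taylor bound at $\zeta_0$ and on $[-\varrho,\varrho]$, we get
$$\delta_0\le(2\Omega/\varrho)^M\max_{|\zeta|\le\varrho}|\Phi(\zeta e)|+4\cdot2^{-M}.$$
For $\gamma\le c$, the last term is at most $\delta_0/2$. So some $\omega_1$ with $\|\omega_1\|\le\varrho$ satisfies
$$|\Phi(\omega_1)|\ge\delta_1:=\frac{\delta_0}2\Big(\frac{\varrho}{2\Omega}\Big)^M=\frac{\delta_0}2\Big(\frac{4s^2}\gamma\Big)^{-M/2}.$$

The function $\Phi$ is $6$-Lipschitz, so $|\Phi|\ge\delta_1/2$ on the ball of radius $\delta_1/12\le\varrho$ about $\omega_1$. On this ball $\|\omega\|\le2\varrho\le2\Omega$, so the density of $\mu_h$ is at least $ch^k$. Thus
$$T\ge c\,h^k\delta_1^{k+2}e^{-Cs^2\varrho^2}.$$
Finally, $s^2\varrho^2=\Omega^2\gamma\le C/\gamma$, $M\le C/\gamma$, and every fixed power of $\gamma$ is at least $e^{-C/\gamma}$. Since $1+s^2/\gamma\ge2$, we conclude that $T\ge(1+s^2/\gamma)^{-C/\gamma}$. ∎

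**Proof of Theorem 4.3.** Rounding changes $W$ by at most $1$. If the running sum ever exceeds $n^2$ in absolute value, let the test stop and accept. This has probability at most $C/n$, by Markov's inequality applied to the sum of the absolute increments. The counter needs $O(\log n)\le S/2$ bits, so the total memory is at most $S$.

Condition on $A$, which is independent of $\psi$ and of the second half of the data. If $p=q$, then $T=0$ for every $A$. By (3), the unrounded sum satisfies $\mathbb EW^2=n'^2\,\mathbb E\widehat T\le2n'$. The level is therefore at most $\alpha$ when $C_2$ is large.

Now suppose $\Delta_2\ge\gamma^{2\beta}$. With probability at least $1-\alpha/2$, the matrix $A$ satisfies (7). By Lemma 4.2 and (8), $nT$ then exceeds any prescribed constant. Use (3) and the fact that a standard normal variable is rarely close to zero. With conditional probability at least $1-\alpha/4$,
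$$|W|\ge cn'\big(\sqrt T-C/\sqrt n\big)>C_2\sqrt n+1.$$
Including the overflow event, the power is at least $1-\alpha$. ∎

**Proof of Corollary 4.4.** An $(S,P)$-test has $3PS$-bit access. By concavity of $\operatorname{arsinh}$, we have $\gamma_*(3PS)\ge\gamma_*(S)/\sqrt{3P}$. Theorem 3.3 gives the lower bound.

For the upper bound, write $\gamma_*=\gamma_*(S)$. Choose a large constant $C_4\ge1$ and then a small constant $c_4\le\kappa/8$. Since $\Delta_2\le2\rho_{\max}$ throughout the class, there is nothing to prove when $\gamma_*>c_4$.

Otherwise, let $\gamma=C_4\gamma_*\le c$ and $\eta=\gamma_*\log n$. Then $s\sqrt{\log n}=\sinh\eta\le n^{c_4}$, so (6) holds. Using $1+\sinh^2\eta/\eta\le e^{2\eta}$,
$$\Big(1+\frac{s^2}\gamma\Big)^{C/\gamma}=\Big(1+\frac{\sinh^2\eta}{C_4\eta}\Big)^{C\log n/(C_4\eta)}\le n^{2C/C_4}\le n^{\kappa/2}.$$
Also $\gamma^{-(d+2\beta)}\le n^{1-\kappa}$. So (8) holds for $n\ge C$, and Theorem 4.3 applies. ∎

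**Proof of Corollary 4.5.** In case (i), $s^2\le c^2\gamma^2\log n\le1$, so (6) holds. Moreover,
$$(1+s^2/\gamma)^{C/\gamma}\le e^{Cs^2/\gamma^2}\le n^{Cc^2},\qquad\gamma^{-(d+2\beta)}=n^{1-2\beta/(d+4\beta)}.$$
So (8) holds for small $c$, and Theorem 4.3 applies.

In case (ii), take $B=3PS$. Then $\sqrt{\sigma^2m\log n/B}\ge C\gamma\log n/\sqrt3$, and the right side is at most $1$ for large $n$. Since $\operatorname{arsinh}x\ge x/2$ on $[0,1]$, we get $\gamma_*(B)\ge C\gamma/4$. For large $C$, Theorem 3.3 rules out detection of $\gamma^{2\beta}$. ∎
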